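# How Much Can a Linear Restriction Improve Residual Covariance Estimation in Multivariate Regressions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Karamikabir and Arashi (2026) use a rank-$q$ restriction $RB=0$ on the $d\times p$ coefficient matrix of a multivariate regression to raise the sample size available for the residual covariance from $n-d$ to $n-d+q$. We ask what an arbitrary linear restriction can achieve, including zeros that differ between responses and equations that link responses. We assume Gaussian errors with an arbitrary positive definite covariance and use their weighted Frobenius loss.

To each restriction we attach integers $\nu_1\le\dots\le\nu_p$, which give an explicit finite-sample minimax lower bound. If $\nu_1\ge(1+\eta)p$, the minimax risk is of order $p^2/\bar\nu$, where $\bar\nu$ is the harmonic mean of the $\nu_r$ and the constants depend only on $\eta>0$. This holds even when the unrestricted fit leaves no residuals. If $\nu_1\le(1-\eta)p$, the risk is at least $\eta p$, however many equations are imposed.

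Among restrictions with $pq$ equations, those of the form $RB=0$ are within a factor $7/6$ of the smallest minimax risk when $n-d+q\ge p$. They are also the only ones that minimize the Bayes risk of residual-based estimators under an inverse Wishart prior with more than $p+1$ degrees of freedom.

## 1 Introduction

Consider the regression
$$
Y=XB+E, \tag{1}
$$
where $Y$ is $n\times p$, the known design $X$ is $n\times d$ of rank $d\le n$, and the rows of $E$ are independent with covariance $\Sigma$. Karamikabir and Arashi (2026) start from the fact that a known restriction
$$
RB=0,\qquad R\in\mathbb R^{q\times d},\qquad \operatorname{rank}(R)=q, \tag{2}
$$
increases the residual degrees of freedom to $n-d+q$. They build shrinkage estimators on this gain and assess them in the loss
$$
L(\widehat\Sigma,\Sigma)=\|\Sigma^{-1/2}\widehat\Sigma\,\Sigma^{-1/2}-I_p\|_F^2. \tag{3}
$$

Restriction (2) treats all responses alike, and much prior knowledge does not. One of their motivating examples is pathway information about which regulators leave which transcripts unaffected. Such information has the form (2) only if the same combinations of regulators are excluded for every transcript. Symmetry of $B$ in a demand system and coefficients shared across occasions in a longitudinal study also fall outside (2). We therefore allow
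$$
B\in\mathcal B,\qquad \mathcal B\text{ a known linear subspace of }\mathbb R^{d\times p}. \tag{4}
$$

Two questions arise. Can $pq$ better-placed equations be worth more than the $q$ degrees of freedom gained from (2)? And what replaces $n-d+q$ in general? The obvious candidate is $n-d+\operatorname{codim}(\mathcal B)/p$. We show that this number is the arithmetic mean of a natural sequence of $p$ integers. Under Gaussian errors, the minimax risk is governed instead by their harmonic mean and their minimum.

### 1.1 Related work

Three bodies of work are closest to ours.

The first is minimax covariance estimation by invariance. Under (2) the residual cross-product is Wishart, and the best triangular-equivariant estimator is minimax (Kiefer, 1957; James and Stein, 1961; Olkin and Selliah, 1977). The same method applies to monotone incomplete samples (Eaton, 1970; Sharma and Krishnamoorthy, 1985; Konno, 1995). These correspond to the nested growth-curve models of von Rosen (1989) and Andersson, Marden and Perlman (1993). A general subspace has no triangular symmetry. We recover that symmetry in a limit, by the linear-algebra version of Galligo's theorem on generic initial ideals (see Eisenbud, 1995, Section 15.9).

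The second is high-dimensional covariance estimation from incomplete or compressed observations (Lounici, 2014; Cai and Zhang, 2016; Azizyan, Krishnamurthy and Singh, 2018). These papers use unweighted norms and observe each row separately. The loss (3) also charges for relative errors in directions of small variance, and the residuals under (4) may mix rows and responses.

The third is estimation from error contrasts in general linear models (Rao, 1971; Patterson and Thompson, 1971). Chen (2026) characterizes which covariance functionals are identified by residual second moments. One of our two estimators is Rao's, and only its risk bound is new. The analysis of the other borrows the change-of-measure idea of Catoni (2016) and Oliveira (2016). We know of no earlier determination of the minimax rate for general mean subspaces.

### 1.2 Contributions

All results concern Gaussian errors and the loss (3).

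First, we define the *residual profile* $\nu_1\le\dots\le\nu_p$ of a restriction and derive from it a minimax lower bound. The bound holds for all $n$, $p$, $X$ and $\mathcal B$, with explicit constants.

Second, we attain the bound up to a constant whenever $\nu_1\ge(1+\eta)p$. The difficulty is that there may be no unrestricted residuals from which to compute a preliminary estimate. The threshold $p$ cannot be lowered by any fixed factor.

Third, when $p/(n-d)\to0$, we give a closed-form estimator within a factor $64/15+o(1)$ of the bound. Some gap is unavoidable, because restrictions with the same profile can have different leading constants.

Fourth, we show that (2) is nearly optimal in the minimax sense among restrictions with the same number of equations. It is exactly optimal for residual-based estimators under conjugate priors with more than $p+1$ degrees of freedom.

### 1.3 Organization and notation

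Section 2 defines the profile and the estimators, and Section 3 states the results. Section 4 works out three applications, and Section 5 lists what remains open. All proofs are in the Appendix. None relies on a theorem of Karamikabir and Arashi (2026).

Matrix spaces carry the inner product $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $e_j$ for coordinate vectors, $x_\pm=\max(\pm x,0)$, and $W_p(k,\Psi)$ for the Wishart law with mean $k\Psi$. Constants $C$ are absolute, constants $C_\eta$ depend only on $\eta$, and both may change between lines.

## 2 The restricted model and estimation

Let $\mathcal L=\{XB:B\in\mathcal B\}$ be the mean space. Since $d=n$ is allowed, every subspace of $\mathbb R^{n\times p}$ can occur. The *restricted residual* is the orthogonal projection of $Y$ on $\mathcal L^\perp$.

For $V\in\mathbb R^{p\times r}$, the derived responses $YV$ have mean space $\mathcal LV$. Set
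$$
N_r=nr-\max_{V\in\mathbb R^{p\times r}}\dim(\mathcal LV),\qquad N_0=0,\qquad \nu_r=N_r-N_{r-1}. \tag{5}
$$
The maximum is attained off the zero set of a nonzero polynomial, hence for almost every $V$. Thus $N_r$ counts the residual degrees of freedom of $r$ generic combinations of the responses. We call $\nu=(\nu_1,\dots,\nu_p)$ the residual profile. Its arithmetic mean is $n-d+\operatorname{codim}(\mathcal B)/p$. Its harmonic mean is
$$
\bar\nu=p\Big/\sum_{r=1}^p\nu_r^{-1},
$$
taken to be zero if some $\nu_r$ vanishes. Under (2), every $\nu_r$ equals $n-d+q$.

**Proposition 1.** *The profile satisfies $0\le\nu_1\le\dots\le\nu_p\le n$. Let $D_t=\operatorname{diag}(t^{p-1},\dots,t,1)$. There are an orthogonal $n\times n$ matrix $O$ and an invertible $p\times p$ matrix $G$ such that every element of the nested space*
$$
\mathcal L_\nu=\{M\in\mathbb R^{n\times p}:M_{ir}=0\text{ whenever }i\le\nu_r\}
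$$
*is a limit, as $t\to\infty$, of elements of $O\mathcal LGD_t$.*

### 2.1 A minimum-contrast estimator

For a candidate covariance $\Gamma\succ0$ and a matrix $V\in\mathbb R^{p\times r}$ of rank $r$, define the residual mean square
$$
T(V,\Gamma)=\frac1{N_r}\min_{M\in\mathcal L}\big\|(Y-M)V(V^\top\Gamma V)^{-1/2}\big\|_F^2. \tag{6}
$$
With Gaussian errors, $T(V,\Sigma)\sim\chi^2_{N_r}/N_r$ for almost every $V$. We look for a $\Gamma$ that makes these mean squares close to one, for every $r$ and for most $V$.

Assume $\nu_1>p$. Let $\gamma_{\Gamma,r}$ be the law of a $p\times r$ matrix with independent $\mathcal N_p(0,\Gamma^{-1})$ columns. For $1\le r\le p$, put $\lambda_r=\frac14\sqrt{prN_r}$ and
$$
J_r(\Gamma)=\int e^{\lambda_r|\log T(V,\Gamma)|}\,\gamma_{\Gamma,r}(dV),\qquad
c_r=\mathbb E\,e^{\lambda_r|\log(\chi^2_{N_r}/N_r)|}.
$$
Define $J_0$ and $c_0$ in the same way as $J_1$ and $c_1$, but with exponent $\lambda_0=(\nu_1+p)/4$. The contrast is
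$$
\Phi(\Gamma)=\frac1{p+1}\sum_{r=0}^p\frac{J_r(\Gamma)}{c_r}. \tag{7}
$$
Enumerate the positive definite matrices with rational entries. Let $\widehat\Sigma_{\rm MC}$ be the first one at which $\Phi$ is within one of its infimum over the list.

### 2.2 A closed-form estimator

A simpler construction is available when unrestricted residuals are plentiful. Fix $p\le n_0<n-d$. An orthogonal transformation of the rows splits $Y$ into a mean-zero block $Y_0$ with $n_0$ rows and a block $Y_1$. The mean space $\mathcal L_1$ of $Y_1$ has profile $(\nu_r-n_0)_{r\le p}$.

Put $S=Y_0^\top Y_0$. Let $\Pi$ be the orthogonal projection on $(\mathcal L_1S^{-1/2})^\perp$, and let $F=\Pi(Y_1S^{-1/2})$. Write $\mathcal M_H$ for right multiplication by $H$, and define an operator $\mathcal I$ on symmetric matrices by
$$
\langle H,\mathcal IH'\rangle=\operatorname{tr}(\Pi\mathcal M_H\Pi\mathcal M_{H'}). \tag{8}
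$$
Inequality (17) below shows that $\mathcal I$ is invertible. Rao's (1971) quadratic estimator with preliminary value $S$ is
$$
\widehat\Sigma_{\rm Q}=S^{1/2}\,\mathcal I^{-1}(F^\top F)\,S^{1/2}.
$$

## 3 Main results

The following condition is in force throughout.

**Condition 1.** Model (1) holds with restriction (4). The rows of $E$ are independent $\mathcal N_p(0,\Sigma)$, where $\Sigma\succ0$ is arbitrary.

Let $\mathcal R^*=\inf_{\widehat\Sigma}\sup_{B\in\mathcal B,\,\Sigma\succ0}\mathbb E\,L(\widehat\Sigma,\Sigma)$, where the infimum is over all symmetric-matrix-valued estimators. The zero estimator shows that $\mathcal R^*\le p$.

**Theorem 1.** *Put $a_r=2\sum_{j\le r}\nu_j^{-1}$, and read $a/(1+a)$ as $1$ when $a=\infty$. Under Condition 1,*
$$
\mathcal R^*\ \ge\ \max\Big\{p-\nu_1,\ \sum_{r=1}^p\frac{a_r}{1+a_r}\Big\}\ \ge\ \frac{p(p+1)}{\bar\nu+2p}. \tag{9}
$$
*If $p\ge2$ and $\Sigma$ is known to satisfy $\operatorname{tr}\Sigma=p$, the first inequality holds with $a_p$ replaced by $a_{p-1}$.*

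The last assertion covers the trace-normalized shape matrix in any elliptical model that contains the Gaussian laws with all shapes. The proof uses ill-conditioned matrices $\Sigma$, whereas Karamikabir and Arashi assume a bounded spectrum. Theorem 4(ii) addresses well-conditioned matrices.

### 3.1 The minimax rate

**Theorem 2.** *Under Condition 1, if $\nu_1\ge(1+\eta)p$ for some $\eta>0$, then*
$$
\frac{p^2}{3\bar\nu}\ \le\ \mathcal R^*\ \le\ C_\eta\frac{p^2}{\bar\nu}.
$$
*The upper bound is achieved by $\widehat\Sigma_{\rm MC}$ if $\nu_1\ge p+192$, and by the zero estimator otherwise.*

If instead $\nu_1\le(1-\eta)p$, Theorem 1 gives $\eta p\le\mathcal R^*\le p$. The order of the minimax risk is therefore determined for every linear restriction with $\nu_1/p$ bounded away from one.

### 3.2 The leading constant

Define
$$
\Lambda=\sum_{r=1}^pa_r=2\sum_{r=1}^p\frac{p+1-r}{\nu_r}.
$$

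**Theorem 3.** *Assume Condition 1.*

*(i) Along any sequence of models with $p/(n-d)\to0$,*
$$
\{1-o(1)\}\Lambda\ \le\ \mathcal R^*\ \le\ \{64/15+o(1)\}\Lambda.
$$
*The upper bound is achieved by $\widehat\Sigma_{\rm Q}$ with $n_0=\lfloor\sqrt{p(n-d)}\rfloor$.*

*(ii) There are two such sequences, with $p=2$ and identical designs and profiles, such that $\mathcal R^*/\Lambda\to1$ along the first and $\liminf\mathcal R^*/\Lambda\ge16/15$ along the second.*

The first sequence in (ii) is nested. Equations that link different rows and responses can thus be strictly less informative than the nested restriction with the same profile.

### 3.3 Optimality of restrictions common to all responses

**Theorem 4.** *Assume Condition 1. Let $\operatorname{codim}(\mathcal B)=pq$ for an integer $q$, and let $m=n-d+q\ge1$.*

*(i) Every such restriction satisfies*
$$
\mathcal R^*\ge\frac{p(p+1)}{m+p+1+(p-1)/3},
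$$
*whereas (2) satisfies $\mathcal R^*\le p(p+1)/(m+p+1)$.*

*(ii) Let $\Sigma^{-1}\sim W_p(k,\Psi)$ with $k>p+1$ and $\Psi\succ0$. The smallest Bayes risk among functions of the restricted residual is at least*
$$
\frac{p(p+1)}{m+k+p+1}.
$$
*Equality holds if and only if the restriction has the form (2).*

The two bounds in (i) differ by a factor of at most $7/6$ when $m\ge p$. In (ii), take $\Psi=I_p/k$ and let $p\to\infty$ with $k/p$ tending to a constant greater than one. The spectrum of $\Sigma$ then lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. For these priors, no placement of $pq$ equations improves on the effective sample size $n-d+q$, at any aspect ratio.

## 4 Applications

### 4.1 Response-specific zeros

Suppose that row $i$ of $RB$ has $k_i$ known zeros, for $1\le i\le q$. A generic $V$ maps the possible values of that row onto a space of dimension $\min(r,p-k_i)$. Hence, for every design and every placement of the zeros,
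$$
\nu_r=n-d+\#\{i:k_i>p-r\}.
$$
A contrast increases $\nu_1$ only if it is known to vanish on all responses.

For a proportional example, let $n=10p$ and $d=5p$, and suppose that half of each row of $B$ is known to vanish. Theorem 1 gives
$$
\liminf\mathcal R^*/p\ \ge\ 1-\tfrac52\log\tfrac65-5\log\tfrac{13}{12}>0.143.
$$
The same number of equations in the form (2) gives $\limsup\mathcal R^*/p\le2/17<0.118$. With no restriction, the corresponding upper bound is $1/6$.

For an extreme example, leave one unknown entry in each row of $B$. The profile is $(n-d,n,\dots,n)$. Suppose $n\ge p^2$. Then $\mathcal R^*\le C_\eta$ if $n-d\ge(1+\eta)p$, while $\mathcal R^*\ge\eta p$ if $n-d\le(1-\eta)p$. So the threshold in Theorem 2 cannot be lowered by a fixed factor.

### 4.2 Symmetric coefficients

Let $d=p$ and $B=B^\top$. For $V$ of rank $r$, the matrices $BV$ fill a space of dimension $pr-r(r-1)/2$. Thus $\nu_r=n-p+r-1$. The $p(p-1)/2$ equations leave $\nu_1$ at its unrestricted value, and $\mathcal R^*\ge2p-n$.

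### 4.3 Coefficients shared across responses

Let the mean be $\sum_{a=1}^s\theta_aX_a$, with $X_1,\dots,X_s\in\mathbb R^{n\times p}$ in general position. This is a longitudinal regression with time-varying covariates and an unstructured covariance. Here $N_r=(nr-s)_+$.

Once $sp\ge n$, the columns of the $X_a$ span $\mathbb R^n$, so there are no unrestricted residuals. Nevertheless, for $s\le n-(1+\eta)p$, Theorem 2 shows that $\mathcal R^*$ is of order
$$
\frac{p^2}{n}+\frac p{n-s}.
$$
At $s=n$, Theorem 1 gives $\mathcal R^*=p$. The zero estimator is then minimax, although $n(p-1)$ of the $np$ degrees of freedom remain.

## 5 Discussion

The gain from $n-d$ to $n-d+q$ is close to the most that $pq$ linear equations can provide, and other restrictions of the same size can provide far less. For Gaussian errors and arbitrary $\Sigma$, the profile measures the shortfall up to constants, except when $\nu_1/p$ is near one.

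We have not determined the rate in that window, or the best constant in Theorem 3(i), which lies between $16/15$ and $64/15$. We have no efficient algorithm for $\widehat\Sigma_{\rm MC}$. The upper bounds use normality, and their extension to heavy-tailed elliptical errors is open. So is the minimax risk of a general restriction under a fixed bound on the condition number of $\Sigma$.

## Appendix

### Preliminaries

**Gaussian matrices.** An $a\times b$ standard Gaussian matrix with $a\ge b$ has expected norm at most $\sqrt a+\sqrt b$. All its singular values lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**Chi-square moments.** For $N\ge1$, $0<\theta<1$ and $|t|\le\theta N/2$,
$$
\log\mathbb E(\chi^2_N/N)^t\le1+\frac{3t^2}{(1-\theta)^2N}. \tag{10}
$$
The left side equals $\log\Gamma(N/2+t)-\log\Gamma(N/2)-t\log(N/2)$. Apply Taylor's formula with the digamma bounds $|\psi(x)-\log x|\le1/x$ and $\psi'(x)\le1/x+1/x^2$.

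**Invariance.** We use the following form of the Hunt–Stein theorem.

**Lemma 1.** *Consider a set of pairs $(M,\Sigma)$ containing $(0,I_p)$, and a solvable group of maps $Y\mapsto YA^\top+M_0$ that preserves the corresponding Gaussian model. Suppose some estimator has risk at most $\rho<\infty$ throughout the model. Then so does an estimator $\delta$ that satisfies*
$$
\delta(YA^\top+M_0)=A\,\delta(Y)A^\top\quad\text{a.e.}
$$
*for each group element. If the group contains all translations by $\mathcal L$, this estimator is a.e. a function of the restricted residual.*

*Proof.* The estimators with risk at most $\rho$ form a nonempty bounded convex subset of $L^2(P_{0,I_p})$. It is closed by Fatou's lemma, hence weakly compact. It is therefore compact in the coarser Hausdorff topology defined by compactly supported $L^2$ test functions.

In that topology the group acts on this set by the continuous linear maps $\delta\mapsto A^{-1}\delta(\,\cdot\,A^\top+M_0)A^{-\top}$. By the Markov–Kakutani theorem, commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. Applying it successively along the derived series gives a point fixed by the whole group. The last assertion follows from Fubini's theorem. $\square$

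### Proof of Proposition 1

Choose an invertible $G=(g_1,\dots,g_p)$ whose first $r$ columns attain the maximum in (5) for every $r$. Write $M_r$ for column $r$ of $M$, and define
$$
\mathcal F_r=\{M\in\mathcal LG:M_1=\dots=M_{r-1}=0\},\qquad U_r=\{M_r:M\in\mathcal F_r\}.
$$
By rank–nullity,
$$
\dim U_r=\dim\mathcal L(g_1,\dots,g_r)-\dim\mathcal L(g_1,\dots,g_{r-1})=n-\nu_r.
$$

We claim that $U_{r+1}\subseteq U_r$. Replacing $g_r$ by $g_r+sg_{r+1}$ replaces $U_r$ by
$$
U_r(s)=\{M_r+sM_{r+1}:M\in\mathcal F_r\}.
$$
For $s\ne0$, this space contains $U_{r+1}$. It also contains vectors that tend to a basis of $U_r$ as $s\to0$. If $U_{r+1}\not\subseteq U_r$, then $\dim U_r(s)>\dim U_r$ for small $s\ne0$, which contradicts the choice of $G$. This proves the claim and the monotonicity of the profile.

Choose $O$ so that each $OU_r$ consists of the vectors whose first $\nu_r$ coordinates vanish. For $M\in\mathcal F_r$ we have $t^{r-p}OMD_t\to OM_re_r^\top$. These limits span $\mathcal L_\nu$. $\square$

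### Proof of Theorem 1

Fix $\rho>\mathcal R^*$. We transfer this risk bound to the nested model and then bound $\rho$ from below in two ways.

*Step 1 (passage to the nested model).* The loss is invariant under $Y\mapsto OYGD_t$. So for each $t$ there is an estimator $\delta_t$ with risk at most $\rho$ for the mean space $O\mathcal LGD_t$. These estimators are bounded in $L^2$ on every ball. Along a sequence $t\to\infty$, they converge weakly on every ball to some $\delta$.

Given $M\in\mathcal L_\nu$ and $\Sigma\succ0$, Proposition 1 supplies parameters $(M^{(t)},\Sigma_t)$ of the transformed models that converge to $(M,\Sigma)$. The corresponding densities $f_t$ converge to $f$ uniformly on balls. Hence, weakly in $L^2$ on every ball,
$$
f_t^{1/2}(\Sigma_t^{-1/2}\delta_t\Sigma_t^{-1/2}-I_p)\ \longrightarrow\ f^{1/2}(\Sigma^{-1/2}\delta\,\Sigma^{-1/2}-I_p).
$$
Norms are weakly lower semicontinuous. Letting the ball grow shows that $\delta$ has risk at most $\rho$ throughout the nested model.

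The nested model is preserved by $Y\mapsto YA^\top+M_0$, with $A$ invertible upper triangular and $M_0\in\mathcal L_\nu$. These maps form a solvable group. By Lemma 1, we may take $\delta$ to be equivariant and to depend only on $\{Y_{ir}:i\le\nu_r\}$. From now on the mean is zero.

*Step 2 (information inequality).* Let $\Delta=\mathbb E_{I_p}\delta$. Equivariance gives $\mathbb E_{AA^\top}\delta=A\Delta A^\top$. Taking $A$ to be a diagonal sign matrix shows that $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_p)$.

For $j\le r$, take $A=I_p+se_je_r^\top$ and differentiate at $s=0$. Differentiation under the integral is valid because $\delta$ is square integrable and the family is exponential. The score is $\sum_{i\le n}(Y_{ij}Y_{ir}-1_{\{j=r\}})$. Its terms with $i>\nu_j$ are uncorrelated with $\delta$, since $\delta$ does not depend on those $Y_{ij}$. Therefore
$$
\operatorname{Cov}_{I_p}\Big(\delta_{jr},\ \sum_{i\le\nu_j}Y_{ij}Y_{ir}\Big)=(1+1_{\{j=r\}})\Delta_r.
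$$
If $\nu_1=0$, the case $j=1$ forces $\Delta=0$, and so $\rho\ge p$. Otherwise the sum has variance $(1+1_{\{j=r\}})\nu_j$, and Cauchy–Schwarz gives
$$
\operatorname{Var}(\delta_{jr})\ge(1+1_{\{j=r\}})\Delta_r^2/\nu_j.
$$
Off-diagonal entries appear twice in the loss, so
$$
\rho\ \ge\ \sum_r\{(\Delta_r-1)^2+a_r\Delta_r^2\}\ \ge\ \sum_r\frac{a_r}{1+a_r}.
$$

*Step 3 (forced rank deficiency).* It remains to prove $\rho\ge p-\nu_1$ when $1\le\nu_1<p$. Draw $\beta\sim\mathcal N(0,I_{p-1})$. Given $\beta$, let each row be $(\beta^\top z+\sigma\epsilon,\ z^\top)$, where $z$ and $\epsilon$ are independent standard Gaussian and $0<\sigma\le1$. For $v=(1,-\beta^\top)^\top$ we have $v^\top\Sigma v=\sigma^2$. Thus
$$
\|\delta v\|^2\le\sigma^2\operatorname{tr}(\Sigma)\,\|\Sigma^{-1/2}\delta\,\Sigma^{-1/2}\|^2.
$$
Averaging over the data and $\beta$ gives
$$
\mathbb E\|\delta v\|^2\le2p\sigma^2(1+\sqrt\rho)^2. \tag{11}
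$$

Let $Z$ consist of the last $p-1$ columns of $Y$, let $Z_0$ be its first $\nu_1$ rows, and let $y$ hold the first $\nu_1$ entries of column one. Then $\delta$ is a function of $(Z,y)$. Given $Z$, the law of $y$ is $\mathcal N(0,Z_0Z_0^\top+\sigma^2I)$. Since $Z_0Z_0^\top$ is a.s. nonsingular, the density of $(Z,y)$ converges a.e. to a positive limit as $\sigma\to0$. By the Gaussian posterior formula,
$$
\mathbb E(vv^\top\mid Z,y)\ \longrightarrow\ P:=\bar v\bar v^\top+\operatorname{diag}(0,P_0).
$$
Here $\bar v$ has first entry one and $P_0$ projects on $\ker Z_0$, so $P$ has rank $p-\nu_1$.

Fatou's lemma and (11) give $\operatorname{tr}(\delta P\delta)=0$ a.e. Hence $\delta$ has rank at most $\nu_1$ a.e., and its loss is at least $p-\nu_1$. Letting $\rho\downarrow\mathcal R^*$ proves the first inequality in (9).

*Step 4 (remaining assertions).* The second inequality in (9) is trivial if $\nu_1=0$. Otherwise $a_r\le a_p=2p/\bar\nu$, and Chebyshev's sum inequality gives $\Lambda\ge p(p+1)/\bar\nu$. Consequently
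$$
\sum_r\frac{a_r}{1+a_r}\ \ge\ \frac{\Lambda}{1+2p/\bar\nu}\ \ge\ \frac{p(p+1)}{\bar\nu+2p}. \tag{12}
$$

Now impose $\operatorname{tr}\Sigma=p$, and rescale $G$ so that $\|G^{-\top}e_p\|^2=p$. In the transformed model the constraint reads
$$
\operatorname{tr}(G^{-\top}D_t^{-1}\Sigma D_t^{-1}G^{-1})=p.
$$
Since $D_t^{-1}\to e_pe_p^\top$, the left side tends to $p\Sigma_{pp}$. Every $\Sigma$ with $\Sigma_{pp}=1$ is therefore a limit of scalar multiples $\Sigma_t$ that satisfy the constraint. Step 1 now yields the nested model with $\Sigma_{pp}=1$, and the subgroup with $A_{pp}=\pm1$. Step 2 loses only the term $j=r=p$, and Step 3 is unchanged. $\square$

### Proof of Theorem 2

The lower bound follows from (9), because $\bar\nu\ge p$. Put
$$
b=\frac{\nu_1-p}4\ \ge\ \frac{\eta\,\nu_1}{4(1+\eta)}.
$$
If $b<48$, then $\nu_1\le C_\eta$, and the zero estimator has risk $p\le C_\eta p/\nu_1\le C_\eta p^2/\bar\nu$.

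Assume $b\ge48$ and write $\widehat\Sigma=\widehat\Sigma_{\rm MC}$. By Fatou's lemma its risk is lower semicontinuous in $\Sigma$. It therefore suffices to treat $\Sigma$ with rational entries.

*Step 1 (size of the contrast).* Fubini's theorem gives $\mathbb EJ_r(\Sigma)=c_r$. Thus $\zeta=1+\Phi(\Sigma)$ has mean two, and both $\Phi(\Sigma)$ and $\Phi(\widehat\Sigma)$ are at most $\zeta$.

For $r\ge1$ we have $N_r\ge rp$, so $\lambda_r\le N_r/4$. Then (10) with $\theta=1/2$ gives $\log c_r\le3pr$. With $\theta=(1+p/\nu_1)/2$ it gives $\log c_0\le C_\eta\nu_1$. Hence, for both $\Gamma=\Sigma$ and $\Gamma=\widehat\Sigma$,
$$
\log J_0(\Gamma)\le C_\eta\nu_1+\log\zeta,\qquad
\log J_r(\Gamma)\le pr(4+\log\zeta)\quad(r\ge1). \tag{13}
$$

Almost surely, $T(V,\Gamma)>0$ for almost every $V$ and all $\Gamma$. Definition (6) also gives, for $u>0$,
$$
V^\top\Gamma V\succeq u\,V^\top\Gamma'V\quad\Longrightarrow\quad T(V,\Gamma')\ge u\,T(V,\Gamma). \tag{14}
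$$
The next two steps are deterministic and use only (13) and (14). A linear change of the variable $V$ lets us assume that $\Sigma=I_p$ and $\widehat\Sigma=\operatorname{diag}(\ell_1,\dots,\ell_p)$, with $\ell_1\ge\dots\ge\ell_p$.

*Step 2 (extreme eigenvalues).* Let $\omega$ be the uniform law on the unit sphere. The direction of an $\mathcal N(0,\Gamma^{-1})$ vector has $\omega$-density $(\det\Gamma)^{1/2}(v^\top\Gamma v)^{-p/2}$. For unit $v$, we have $T(v,\widehat\Sigma)=T(v,I_p)/(v^\top\widehat\Sigma v)$. Since $\lambda_0-p/2=b$,
$$
J_0(\widehat\Sigma)\ge(\det\widehat\Sigma)^{1/2}\int T(v,I_p)^{-\lambda_0}(v^\top\widehat\Sigma v)^b\,\omega(dv).
$$
On $\mathcal C=\{v_1^2\ge1/2\}$ we have $v^\top\widehat\Sigma v\ge\ell_1/2$. Moreover,
$$
\omega(\mathcal C)\ge\mathbb P(\chi_1^2\ge2p)\,\mathbb P(\chi^2_{p-1}\le2p)\ge e^{-Cp}.
$$
Cauchy–Schwarz gives $\int_{\mathcal C}T(v,I_p)^{-\lambda_0}d\omega\ge\omega(\mathcal C)^2/J_0(I_p)$. Combining these facts with (13) yields the first inequality below, and exchanging $\Sigma$ and $\widehat\Sigma$ yields the second:
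$$
\tfrac12\sum_a\log\ell_a+b\log\ell_1\le\alpha,\qquad
-\tfrac12\sum_a\log\ell_a-b\log\ell_p\le\alpha,
$$
where $\alpha=C_\eta\nu_1+2\log\zeta$.

Their sum gives $\log(\ell_1/\ell_p)\le2\alpha/b$. Separately, they give $\log\ell_p\le\alpha/b$ and $\log\ell_1\ge-\alpha/b$. Therefore
$$
1\le K:=\max(\ell_1,1/\ell_p)\le e^{3\alpha/b}\le C_\eta\zeta^{1/8}. \tag{15}
$$

*Step 3 (intermediate eigenvalues).* Put $x_a=\ell_a-1$ and $\tau=(p^{-1}\sum_ax_a^2)^{1/2}$. The loss is $p\tau^2$, and we may assume $\tau>0$. Suppose that $r$ of the $x_a$ have a common sign $\varsigma$ and modulus at least $u$, where $u\ge\tau/2$. We show that
$$
u\le48K(9K+\log\zeta)\sqrt{pr/N_r}. \tag{16}
$$

Let $V_0$ be the $p\times r$ matrix of the corresponding coordinate vectors, and let $D=\operatorname{diag}\{(1+|x_a|/\tau)^{-1/2}\}$. Let $\Xi$ be a standard Gaussian $p\times r$ matrix conditioned on $\|\Xi\|\le4\sqrt p$, an event of probability at least $1/2$. Denote by $Q$ the law of
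$$
V=\sqrt p\,V_0+D\,\Xi/16.
$$

For a unit vector $z\in\mathbb R^r$, write $Vz/\sqrt p=V_0z+w$. Then $\|w\|\le1/4$, so $V$ has rank $r$. Also $\sum_a|x_a|w_a^2\le\tau/16\le u/8$. Using $(s+t)^2\ge s^2/2-t^2$ on the selected coordinates, we obtain
$$
\varsigma\sum_ax_a(V_0z+w)_a^2\ \ge\ \frac u2-\frac u8\ \ge\ \frac u5\,\|V_0z+w\|^2.
$$
Thus $\varsigma V^\top(\widehat\Sigma-I_p)V\succeq(u/5)V^\top V$. By (14) and $u\le K$, for $Q$-almost every $V$,
$$
|\log T(V,I_p)|+|\log T(V,\widehat\Sigma)|\ \ge\ \log(1+u/5)\ \ge\ \frac u{6K}.
$$

We now compare $Q$ with the measures that define $J_r$. The arithmetic–geometric mean inequality gives $\prod_a(1+|x_a|/\tau)\le2^p$. So the density of $Q$ is at most
$$
2(2\pi)^{-pr/2}(16\sqrt2)^{pr}.
$$
On its support, $\|V\|_F^2\le25pr/16$. For either $\Gamma\in\{I_p,\widehat\Sigma\}$, the density of $\gamma_{\Gamma,r}$ there is at least
$$
(2\pi K)^{-pr/2}e^{-25Kpr/32}.
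$$
Hence $dQ/d\gamma_{\Gamma,r}\le e^{5Kpr}$. Jensen's inequality and (13) give
$$
\lambda_r\,\mathbb E_Q|\log T(V,\Gamma)|\le5Kpr+\log J_r(\Gamma)\le pr(9K+\log\zeta).
$$
Adding the two cases of $\Gamma$ proves (16).

*Step 4 (summation).* The $x_a$ with $|x_a|<\tau/2$ account for at most a quarter of the loss. Among the others, apply (16) to the $r$th largest modulus of each sign. This gives
$$
L(\widehat\Sigma,\Sigma)\le CK^4(1+\log\zeta)^2\,p\sum_{r=1}^p\frac r{N_r}.
$$
The profile is nondecreasing, so $N_r\ge(r/2)\nu_{\lceil r/2\rceil}$ and $\sum_rr/N_r\le4p/\bar\nu$. By (15), $K^4(1+\log\zeta)^2\le C_\eta\zeta$. Taking expectations completes the proof. $\square$

### Proof of Theorem 3

(i) The lower bound follows from (9) and (12), since $\bar\nu\ge n-d$.

For the upper bound, condition on $S$ and put $\Theta=S^{-1/2}\Sigma S^{-1/2}$. Then $F$ is centered Gaussian with covariance operator $\Pi\mathcal M_\Theta\Pi$. For symmetric $H$, the quadratic form $\langle H,F^\top F\rangle$ has mean $\langle H,\mathcal I\Theta\rangle$ and variance at most $2\|\Theta\|^2\langle H,\mathcal IH\rangle$. Provided $\mathcal I$ is invertible, it follows that
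$$
\mathbb E\{L(\widehat\Sigma_{\rm Q},\Sigma)\mid S\}\le2\kappa^2\operatorname{tr}(\mathcal I^{-1}),\qquad\kappa=\|\Theta\|\,\|\Theta^{-1}\|.
$$

Write $\nu_r'=\nu_r-n_0$ and $N_r'=\sum_{j\le r}\nu_j'$. Let $H$ have eigenvalues $h_1\ge\dots\ge h_p$, and let $V$ hold its first $r$ orthonormal eigenvectors. The matrices $UV^\top$ with $U\perp\mathcal L_1S^{-1/2}V$ lie in the range of $\Pi$ and form a space of dimension at least $N_r'$. On that space, the Rayleigh quotient of $\mathcal M_H$ is at least $h_r$.

By Courant–Fischer, the compression of $\mathcal M_H$ to the range of $\Pi$ has at least $N_r'$ eigenvalues that are at least $h_r$. Applying this to every $r$, and also to $-H$, gives
$$
\langle H,\mathcal IH\rangle\ \ge\ \sum_r\nu_r'\{(h_r)_+^2+(h_{p+1-r})_-^2\}. \tag{17}
$$
In particular, $\mathcal I$ is invertible.

Let $G$ now denote a standard Gaussian element of the space of symmetric matrices, with eigenvalues $g_1\ge\dots\ge g_p$. Put $w_r=2\mathbb E(g_r)_+^2$. We have $\langle G,H\rangle\le\sum_rg_rh_r$. Using (17), maximizing over each $h_r$ separately, and noting that $-G$ has the law of $G$, we get
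$$
\operatorname{tr}(\mathcal I^{-1})=\mathbb E\sup_H\{2\langle G,H\rangle-\langle H,\mathcal IH\rangle\}\le\sum_r\frac{w_r}{\nu_r'}.
$$

The weights sum to $\mathbb E\|G\|_F^2=p(p+1)/2$. To bound them individually, compare the processes $u^\top Gu+\xi$ and $\sqrt2\,z^\top u$ on the unit sphere, where $\xi$ and $z$ are standard Gaussian and independent of $G$. Their variances agree, and their covariances satisfy $1+(u^\top v)^2\ge2u^\top v$. By Slepian's inequality, $g_1+\xi$ is stochastically smaller than $\sqrt2\|z\|$. Jensen's inequality then gives $w_r\le w_1\le4p$.

Let $\phi(s)=s\{p-(s-1)/2\}$, which increases on $[0,p]$. For $0\le s\le(p+1)/8$ we have $4ps\le\frac{64}{15}\phi(s)$. Hence, for all integers $s\le p$,
$$
\sum_{r\le s}w_r\le\min\Big\{4ps,\frac{p(p+1)}2\Big\}\le\frac{64}{15}\phi(s)=\frac{64}{15}\sum_{r\le s}(p+1-r).
$$
Since $1/\nu_r'$ is nonincreasing, summation by parts yields
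$$
\mathbb E\,L(\widehat\Sigma_{\rm Q},\Sigma)\le\frac{64}{15}\,\frac{\mathbb E\kappa^2}{1-n_0/\nu_1}\,\Lambda.
$$

Our choice of $n_0$ gives $n_0/\nu_1\to0$ and $p/n_0\to0$. The variable $\kappa$ is distributed as the condition number of $W\sim W_p(n_0,I_p)$. For each $\epsilon>0$, the singular value bound shows that $\mathbb P(\kappa>1+\epsilon)$ is eventually exponentially small in $n_0$.

Also $\kappa\le\operatorname{tr}(W)\operatorname{tr}(W^{-1})$. The diagonal entries of $W$ and $W^{-1}$ are distributed as $\chi^2_{n_0}$ and $1/\chi^2_{n_0-p+1}$, so $\mathbb E\kappa^4=O(p^8)$. Cauchy–Schwarz now gives $\mathbb E\kappa^2\to1$, which proves (i).

(ii) Let $p=2$, $n=3k$ and $d=2k$, and let $X$ consist of the last $2k$ columns of $I_n$.

For the first restriction, set $B_{i2}=0$ for $i\le k$. This is the nested model with profile $(k,2k)$, so $\Lambda=5/k$. Write $S^{-1/2}=A^\top O'$, with $A$ upper triangular and $O'$ orthogonal. Right multiplication by $A^\top$ preserves the nested space. Hence $\mathcal I$ has eigenvalues $\nu_1',\nu_1',\nu_2'$ for every $S$. The argument for (i) then gives $\mathcal R^*/\Lambda\to1$.

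For the second restriction, split $B$ into $k$ blocks of size $2\times2$ and require each block to have trace zero. Traceless matrices map any nonzero vector onto all of $\mathbb R^2$, so $N_1=k$. Also $N_2=3k$, and the profile is again $(k,2k)$.

By Lemma 1, it suffices to consider functions of the restricted residual. This residual is equivalent to $k$ independent copies of $(y,\xi)$, where $y\sim\mathcal N_2(0,\Sigma)$ and $\xi\sim\mathcal N(0,\operatorname{tr}\Sigma)$ are independent. At $\Sigma=I_2$, the Fisher information of one copy is the quadratic form
$$
\tfrac12\|H\|_F^2+\tfrac18(\operatorname{tr}H)^2,
$$
with eigenvalues $\frac12,\frac12,\frac34$.

By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), $k$ times the local maximal squared-error risk is asymptotically at least the trace of the inverse information. Near $I_2$, the loss (3) is $1+o(1)$ times squared Frobenius error. Thus $\liminf k\mathcal R^*\ge16/3$, as claimed. $\square$

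### Proof of Theorem 4

For $W\sim W_p(s,I_p)$ we have $\mathbb E\|W-sI_p\|_F^2=sp(p+1)$. Consequently
$$
\mathbb E\Big\|\frac W{s+p+1}-I_p\Big\|_F^2=\frac{p(p+1)}{s+p+1}. \tag{18}
$$

(i) Under (2), the restricted residual cross-product $S_{\rm r}$ has law $W_p(m,\Sigma)$. So (18) gives the upper bound.

In general, the profile is nondecreasing with mean $m$. Hence $N_r\le rm$ and $a_r\ge2r^2/N_r\ge2r/m$. Theorem 1 and Cauchy–Schwarz give
$$
\mathcal R^*\ge\sum_r\frac{2r}{m+2r}\ge\frac{(\sum_r2r)^2}{\sum_r2r(m+2r)}=\frac{p(p+1)}{m+(4p+2)/3}.
$$

(ii) We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). A linear change of responses reduces the problem to $\Psi=I_p$. Put $\Omega=\Sigma^{-1}$. Let $\Pi$ now project on $(\mathcal L\Omega^{1/2})^\perp$, which has dimension $mp$, and define
$$
F=\Pi(Y\Omega^{1/2}),\qquad U=F^\top F-\mathbb E(F^\top F\mid\Omega),\qquad Z=U+\Omega-(k+p+1)I_p.
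$$
Given $\Omega$, the matrix $F$ is a one-to-one linear function of the restricted residual $x$, and it is standard Gaussian on the range of $\Pi$. The score of $x$ in the direction $\dot\Sigma=\Sigma^{1/2}H\Sigma^{1/2}$ is therefore $\frac12\langle H,U\rangle$.

Let $\delta=\delta(x)$ have finite Bayes risk, and put $\tilde\delta=\Omega^{1/2}\delta\,\Omega^{1/2}$. For fixed $x$, the vector field $\Omega\mapsto\Omega\delta\Omega$ on symmetric matrices has divergence $(p+1)\operatorname{tr}\tilde\delta$. It corresponds to $H=-\tilde\delta$. The prior density is proportional to $(\det\Omega)^{(k-p-1)/2}e^{-\operatorname{tr}\Omega/2}$. So the joint density $f(\Omega,x)$ satisfies
$$
\operatorname{div}_\Omega(f\,\Omega\delta\Omega)=-\tfrac12f\,\langle\tilde\delta,Z\rangle.
$$
The likelihood of $x$ is at most $\|\Omega\|^{mp/2}$, and $k>p+1$. Hence $f$ vanishes at the boundary of the positive definite cone and decays exponentially at infinity. For fixed $x$, the factor $\langle\tilde\delta,Z\rangle$ is polynomially bounded in $\Omega$. The divergence theorem therefore gives $\mathbb E(\langle\tilde\delta,Z\rangle\mid x)=0$.

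Since $\mathbb E\operatorname{tr}Z=-p(p+1)$, we have $\mathbb E\langle\tilde\delta-I_p,Z\rangle=p(p+1)$. By Cauchy–Schwarz,
$$
\mathbb E\,L(\delta,\Sigma)\ \ge\ \frac{p^2(p+1)^2}{\mathbb E\|Z\|_F^2}
=\frac{p^2(p+1)^2}{\mathbb E\|U\|_F^2+p(p+1)(k+p+1)}. \tag{19}
$$
Let $(H_a)$ be an orthonormal basis of the symmetric matrices, so that $\sum_aH_a^2=\frac{p+1}2I_p$. Then
$$
\mathbb E(\|U\|_F^2\mid\Omega)=2\sum_a\operatorname{tr}(\Pi\mathcal M_{H_a}\Pi\mathcal M_{H_a})
\le2\sum_a\operatorname{tr}(\Pi\mathcal M_{H_a}^2)=mp(p+1). \tag{20}
$$
This proves the lower bound.

Equality in (20) requires the range of $\Pi$ to be invariant under every $\mathcal M_H$. Symmetric matrices generate the full matrix algebra. So equality forces $\mathcal L$, and hence $\mathcal B$, to be invariant under all right multiplications. Such a space consists of all matrices whose columns lie in one fixed subspace, which is the form (2). For any other restriction, (20) is strict for every $\Omega$, and (19) gives a strictly larger bound.

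Finally, under (2) take $\delta=(S_{\rm r}+I_p)/(m+k+p+1)$. The matrix $\Omega^{1/2}S_{\rm r}\Omega^{1/2}$ has law $W_p(m,I_p)$ and is independent of $\Omega$. Thus $(m+k+p+1)\tilde\delta\sim W_p(m+k,I_p)$, and (18) gives equality. $\square$

## References

Andersson, S. A., Marden, J. I. and Perlman, M. D. (1993). Totally ordered multivariate linear models. *Sankhyā A* 55.

Azizyan, M., Krishnamurthy, A. and Singh, A. (2018). Extreme compressive sampling for covariance estimation. *IEEE Trans. Inform. Theory* 64. arXiv:1506.00898.

Cai, T. T. and Zhang, A. (2016). Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *J. Multivariate Anal.* 150. arXiv:1605.04358.

Catoni, O. (2016). PAC-Bayesian bounds for the Gram matrix and least squares regression with a random design. arXiv:1603.05229.

Chen, Y. (2026). Covariance identification from regression residuals. arXiv:2610.41722.

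Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

Eaton, M. L. (1970). Some problems in covariance estimation. Technical report, Stanford University.

Eisenbud, D. (1995). *Commutative Algebra with a View Toward Algebraic Geometry*. Springer.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

Karamikabir, H. and Arashi, M. (2026). Restricted nonlinear shrinkage of high-dimensional residual covariance matrices in multivariate regressions. arXiv:2607.20576.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* 28.

Konno, Y. (1995). Estimation of a normal covariance matrix with incomplete data under Stein's loss. *J. Multivariate Anal.* 52.

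Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli* 20. arXiv:1201.2577.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

Olkin, I. and Selliah, J. B. (1977). Estimating covariances in a multivariate normal distribution. In *Statistical Decision Theory and Related Topics II*. Academic Press.

Patterson, H. D. and Thompson, R. (1971). Recovery of inter-block information when block sizes are unequal. *Biometrika* 58.

Rao, C. R. (1971). Estimation of variance and covariance components: MINQUE theory. *J. Multivariate Anal.* 1.

Sharma, D. and Krishnamoorthy, K. (1985). Improved minimax estimators of normal covariance and precision matrices from incomplete samples. *Calcutta Statist. Assoc. Bull.* 34.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

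von Rosen, D. (1989). Maximum likelihood estimators in multivariate linear normal models. *J. Multivariate Anal.* 31.
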